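# Minimax Sample Complexity of Uniform Policy Evaluation in Divergence-Based S-Rectangular Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy guarantees for divergence-based S-rectangular robust MDPs have been obtained by showing that the empirical model evaluates all stationary randomized policies at once. We determine the minimax sample complexity of this task up to logarithmic factors. The rate depends on the numbers $S$ and $A$ of states and actions, the horizon $H=(1-\gamma)^{-1}$, the minimum support probability $p$, the radius $\rho$ and the accuracy $\varepsilon$. It covers the Kullback–Leibler divergence, the $f_k$-divergences with $k\ge2$, and those with $1<k<2$ outside one range of small $p$. The lower bounds allow adaptive sampling.

Three consequences follow. For small radii and $p=1/S$, the complexity is $S^2AH^{8/3}\varepsilon^{-2}$ when $\log_2S\le H\le S^3$, an exponent that appears to be new even for classical MDPs. When $A\rho\ge1$ and $p\ge1/S$, the bound $SAH^4p^{-1}\varepsilon^{-2}$ of Li, Wang and Si (2025) is optimal until the uncertainty set nears saturation. For $\chi^2$ sets of constant radius with no condition on $p$, the complexity is $S^2A^2H^4\varepsilon^{-2}$.

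## 1 Introduction

Distributionally robust reinforcement learning (DR-RL) judges a policy by its worst-case return over kernels near a nominal kernel, which is known only through a simulator. In the divergence-based S-rectangular model, the actions at each state share one divergence budget, and optimal policies may have to randomize. The statistical analysis of this model has relied on *uniform policy evaluation*: estimating the robust values of all stationary randomized policies from one data set. This task also arises directly in applications.

**Example 1 (Inventory rules).** A manager simulates an inventory system and later compares ordering rules under contractual constraints that were unknown at simulation time. The unconstrained optimal policy does not settle these comparisons. A uniform evaluation guarantee covers all of them, including rules chosen after seeing the data.

Yang et al. (2022) proved uniform bounds by covering arguments, at a cost at least quadratic in both $S$ and $A$. Li, Wang and Si (2025) replaced the covering by an entrywise sensitivity analysis. The proof of their policy guarantee shows that

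$$\widetilde O\big(SAH^4p^{-1}\varepsilon^{-2}\big)\tag{1.1}$$

samples suffice for uniform evaluation at every radius, if all nonzero nominal probabilities are at least $p$.

We determine how far (1.1) can be improved. Theorems 1 and 2 give matching bounds, and Table 1 lists three special cases. The last row shows that uniform evaluation really requires quadratic dependence on $S$ and $A$, which (1.1) carries inside the factor $1/p$.

| Regime | Earlier upper bound | Minimax rate (this paper) |
|---|---|---|
| $\rho\le p/(4kA)$, $p=1/S$, $H\le S^3$ | $S^2AH^4$ (Li et al.) | $S^2AH^{8/3}$ |
| $A\rho\ge1$, $p\ge1/S$ | $SAH^4/p$ (Li et al.) | $SAH^4/p$ |
| $\chi^2$, $\rho=1$, no condition on $p$ | $S^2A^3H^4$ (Yang et al.) | $S^2A^2H^4$ |

*Table 1: Total samples for uniform evaluation under the conditions of Theorem 2, omitting $\varepsilon^{-2}$ and logarithms.*

The exponent $8/3$ comes from a trade-off between states and time. Consider a random walk on $M$ levels in which each step is triggered by one of $K$ transitions of probability $p$. With $n$ samples per pair, some policy aligns all the estimation errors and produces a value error of order $HM/\sqrt{np}$. The walk uses $MK\lesssim S$ states, and it crosses the levels within the horizon if $M^2\lesssim HKp$. This allows $M\asymp(SHp)^{1/3}$. We prove that no instance is harder at small radii by localizing the variance of the value process to narrow bands of values.

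Section 2 reviews related work, and Section 3 defines the problem. Section 4 states the bounds, and Section 5 describes the hard instances. Proofs are in the appendices.

## 2 Literature Review

**S-rectangular DR-RL:** The model goes back to Wiesemann et al. (2013). The closest results are those of Yang et al. (2022) and Li et al. (2025) described above. Lu, Chen and Si (2026) use policy-uniform operator bounds for average-reward problems. We know of no earlier lower bound that matches these uniform guarantees.

**SA-rectangular DR-RL:** For learning one optimal policy at a constant radius, Shi et al. (2023) obtain $\widetilde\Theta(SAH^4\varepsilon^{-2})$ for $\chi^2$ sets. Wang, Deng, Bastian and Zou (2026) obtain $\widetilde O(SA(H^4+H^3/p)\varepsilon^{-2})$ for KL sets, together with radius-dependent lower bounds. We borrow from this line of work the use of a transition that the adversary can almost erase.

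**Uniform evaluation in classical MDPs:** Yin and Wang (2021) show that model-based uniform evaluation costs an extra factor $S$ in episodic MDPs, because policies can detect the $\ell_1$ error of a row. Jin et al. (2020) use perturbed rows behind a binary tree for reward-free exploration. Our instances place both devices inside a random walk. Two of our variation estimates have known counterparts: the total variance bound of Azar et al. (2013), and the multiplicative perturbation bounds of O'Cinneide (1993) and Zhang, Ji and Du (2022). The third, localized estimate is a discrete form of Tanaka's formula.

## 3 Evaluating Policies in S-Rectangular Robust MDPs

### 3.1 Robust MDPs and S-Rectangularity

There are $S$ states, $A$ actions, a known reward $R(s,a,s')\in[0,1]$ and a discount factor $\gamma\in[1/2,1)$. Let $\Pi$ be the set of stationary randomized policies, and let $V_Q^\pi\in[0,H]^S$ be the value of $\pi$ under a kernel $Q$.

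Fix $k\ge1$ and put

$$f_1(t)=t\log t-t+1,\qquad f_k(t)=\frac{t^k-kt+k-1}{k(k-1)}\quad(k>1).$$

Then $f=f_k$ satisfies $f\ge0$, $f(1)=0$ and $f''(t)=t^{k-2}$. For probability vectors, let $D(Q\|P)=\sum Pf(Q/P)$ if $Q\ll P$, and $\infty$ otherwise. The case $k=1$ is KL, and $k=2$ is half the $\chi^2$-divergence. We use the joint convexity of $D$ and the data processing inequality.

For $\rho>0$ and a kernel $P$, define

$$\mathcal P(P)=\Big\{Q:\ \sum_aD(Q_{s,a}\|P_{s,a})\le A\rho\ \text{ for all }s\Big\},\qquad V^\pi_{\mathcal P(P)}(s)=\min_{Q\in\mathcal P(P)}V_Q^\pi(s).$$

By Wiesemann et al. (2013), $V^\pi_{\mathcal P(P)}$ is the unique solution of

$$v(s)=\min_{Q\in\mathcal P(P)}\sum_{a,s'}\pi(a|s)Q_{s,a}(s')\big(R(s,a,s')+\gamma v(s')\big).\tag{3.1}$$

### 3.2 Generative Model and Uniform Evaluation

Let $\mathcal M(p)$ be the class of instances whose nominal kernel $\overline P$ has all nonzero entries at least $p$. An algorithm draws independent samples from rows of $\overline P$, which it may choose adaptively. It then returns estimates $(\widetilde V^\pi)_{\pi\in\Pi}$.

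**Definition 1.** The uniform error is
$$\mathcal E=\sup_{\pi\in\Pi}\big\|\widetilde V^\pi-V^\pi_{\mathcal P(\overline P)}\big\|_\infty.$$
We write $N^*(\varepsilon)$ for the least number of samples with which some algorithm achieves $\mathcal E\le\varepsilon$ with probability at least $3/4$ on every instance in $\mathcal M(p)$.

The *empirical estimator* draws $n$ samples per row, forms the empirical kernel $\overline P_n$, and returns $V^\pi_{\mathcal P(\overline P_n)}$.

### 3.3 Complexity Parameters

Let $d(q,u)=D(\mathrm{Ber}(q)\|\mathrm{Ber}(u))$ and $g(u)=\min\{q:d(q,u)\le A\rho\}$. Thus $g(u)$ is the smallest probability that the adversary can give to an event of nominal probability $u$.

**Definition 2.** The *erasable mass* $\alpha$ solves $d(0,\alpha)=A\rho$. Explicitly,

$$1-\alpha=e^{-A\rho}\quad(k=1),\qquad 1-\alpha=\big(1+k(k-1)A\rho\big)^{-1/(k-1)}\quad(k>1).$$

The *slack* is $\kappa=g(p)/p\in[0,1]$, and the *saturation radius* is $\rho_{\max}=d(0,1-p)$.

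We have $\alpha\le kA\rho$, and $\kappa>0$ exactly when $\alpha<p$. If $\rho\ge\rho_{\max}$, every kernel supported within the nominal support is feasible, so only that support needs to be learned.

**Definition 3.** Let $\Lambda=\Lambda_0+\Lambda_1+\Lambda_2$, where $1/0=\infty$ and

$$\Lambda_0=\min\Big\{\frac{S^2}p,\ \Big(\frac{S^2H^2}p\Big)^{1/3},\ \frac Hp,\ SH\Big\},$$

$$\Lambda_1=\min\Big\{\frac{S^2}{\kappa^2p},\ \frac{H\alpha}{\kappa p},\ \frac{H^2\alpha^2}p,\ \frac{SH^2\alpha}{1-\alpha}\Big\},\qquad \Lambda_2=\mathbf 1\{k=1\}\,\frac{\min\{S^2,H\alpha,H^2\alpha^2\}}p.$$

The term $\Lambda_0$ is present without an adversary. The term $\Lambda_1$ comes from suppressing transitions, and $\Lambda_2$ from amplifying rare ones. Call the four entries of $\Lambda_1$, in order, $T_1,\dots,T_4$. Then

$$\Lambda_0\ge\min\{1/p,SH\},\qquad T_4<T_3\iff Sp<\alpha(1-\alpha).\tag{3.2}$$

Below, $c$, $C$ and the constants in $\lesssim$ depend only on $k$. We put $\lambda=\log(SH/p)$ and, for a failure probability $\eta$, $\ell=\log(2S^2A/\eta)$.

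## 4 Sample Complexity Bounds

### 4.1 Upper Bounds for the Empirical Estimator

The first lemma limits how much a value function moves along its own Markov chain.

**Lemma 1.** Fix $\pi\in\Pi$, a kernel $Q$ and an initial state. Let $V=V_Q^\pi$ and $\Delta(s,s')=1+|V(s')-V(s)|$. Let $\omega(s,a)=\sum_t\gamma^t\Pr(S_t=s,A_t=a)$, and write $\mathsf E[F]=\sum_{s,a,s'}\omega(s,a)Q_{s,a}(s')F(s,s')$. For every interval $I$ of length $h>0$,

$$\mathsf E[\Delta]\le3SH,\qquad \mathsf E[\Delta^2]\le10H^2,\qquad \mathsf E\big[\Delta^2\,\mathbf 1\{V(s)\in I,\ \Delta\le h\}\big]\le26Hh.$$

The second lemma moves an adversarial row to a new center without spending more budget.

**Lemma 2.** Let $P,P',Q$ be probability vectors with $Q\ll P$. Put $z=Q-P$, and let $\beta=\min\{1,P'/P\}$ on the support of $P$. There is a probability vector $Q'=P'+z'$ with

$$D(Q'\|P')\le D(Q\|P),\qquad \|z'-z\|_1\le2\sum(1-\beta)|z|.$$

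If $\beta\ge1-\delta$ with $\delta\le1/2$, then also $|z'-z|\le2\delta|z|$ and $Q'\ge(1-2\delta)Q$ entrywise.

These lemmas lead to the following results, proved in Appendix B.

**Theorem 1.** Suppose that $k=1$, or $k\ge2$, or $Sp\ge\alpha(1-\alpha)$. If $n\ge C\ell/p$, then on every instance in $\mathcal M(p)$, with probability at least $1-\eta$, the empirical estimator satisfies

$$\mathcal E\le CH\sqrt{\Lambda\ell/n}.$$

**Proposition 1.** If $k\ge2$, then for every nominal kernel and every $n$, with probability at least $1-\eta$, the empirical estimator satisfies $\mathcal E\le12H^2\sqrt{S\ell/(n(1-\alpha))}$.

**Remark 1.** The empirical optimal value has error at most $\mathcal E$, and an empirical optimal policy loses at most $2\mathcal E$. Since $\Lambda\le3H^2/p$, Theorem 1 also sharpens the value and policy guarantees of Li et al. (2025).

### 4.2 Minimax Lower Bound

**Theorem 2.** Let $k\ge1$, $S\ge40$, $A\ge2$, $H\ge\log_2S$, $p\le c$ and $0<\rho\le c\rho_{\max}$. Let $n\ge1/p$. For every adaptive algorithm that uses at most $nSA$ samples, there is an instance in $\mathcal M(p)$ on which

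$$\mathcal E>c\lambda^{-3}\min\big\{\sqrt H,\ H\sqrt{\Lambda/n}\big\}$$

with probability greater than $1/4$. This holds even if the nominal support is known and rewards depend only on the current state.

**Corollary 1.** Assume the parameter conditions of both theorems, and let $\varepsilon\le c\lambda^{-3}\min\{\sqrt H,H\sqrt{p\Lambda}\}$. Then

$$N^*(\varepsilon)=\widetilde\Theta\big(SAH^2\Lambda\,\varepsilon^{-2}\big).$$

In particular:

1. If $\rho\le p/(4kA)$, then
$$N^*(\varepsilon)=\widetilde\Theta\Big(\frac A{\varepsilon^2}\min\Big\{\frac{S^3H^2}p,\ \frac{S^{5/3}H^{8/3}}{p^{1/3}},\ \frac{SH^3}p,\ S^2H^3\Big\}\Big).$$
The same holds for classical MDPs ($\rho=0$). The second entry is the smallest when $\max\{(Sp)^2,(Sp)^{-1}\}\le H\le S^2/p$.
2. If $A\rho\ge1$ and $Sp\ge1-\alpha$, then $N^*(\varepsilon)=\widetilde\Theta(SAH^4p^{-1}\varepsilon^{-2})$.
3. If $k=2$ and $A\rho\ge1$, then $N^*(\varepsilon)=\widetilde\Theta(SAH^4\min\{1/p,SA\rho\}\varepsilon^{-2})$. Over all nominal kernels, the complexity is $\widetilde\Theta(S^2A^2\rho H^4\varepsilon^{-2})$.

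The proofs are in Appendix C.

**Remark 2.** Theorem 2 is not a lower bound for learning a single optimal policy. It limits every analysis that passes through uniform evaluation. When $\alpha\le1-8p$, both proofs also apply to SA-rectangular sets of radius $A\rho$, because the upper bound works row by row and the hard policies use one action at each random state. Comparison with Shi et al. (2023) then shows that, for $\chi^2$ sets of constant radius, uniform evaluation costs a factor $\min\{S,1/p\}$ more than policy learning, up to logarithms.

## 5 MDP Instances for the Lower Bound

### 5.1 The Ladder

Fix integers $M\ge2$ and $K\ge1$ with $10MK\le S$, and a number $b\ge p$. Put $\zeta=\frac1{40}\sqrt{b/n}$. Since $n\ge1/p$, we have $\zeta\le b$. Let $J$ be the largest power of two not exceeding $S/(4M)$.

The states $x_0$ and $x_M$ are absorbing, with rewards $0$ and $1$. Each level $i\in\{1,\dots,M-1\}$ has the following states, all with reward $i/M$:

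- A binary tree with root $x_i$ and $J$ leaves, traversed by deterministic actions.
- $K$ pairs of *gates*, and two further gates called *plus* and *minus*. At each gate, action 1 leads to $y_i^+$ and the other actions lead to $y_i^-$.
- The states $y_i^\pm$. At $y_i^\pm$, action 1 leads to $x_{i\pm1}$ and the other actions lead to $x_i$.

This uses at most $M(2J+2K+3)\le S$ states. The remaining states are absorbing and unreachable. Each action at a leaf leads to a gate of the same level. These are the only random rows, so they are the only rows the adversary can change. A passage from one root to the next takes $\tau=\log_2J+3\le\log_2S$ steps.

### 5.2 Hidden Bits and Test Policies

For $0<q<u<1$, put $t_0=q/u$ and $t_1=(1-q)/(1-u)$, and define

$$\xi(q,u)=\int_{t_0}^{t_1}t^{k-2}\,dt,\qquad \mu(q,u)=\frac1{\xi(q,u)}\int_{t_0}^{t_1}t^{k-1}\,dt.$$

We divide the leaf rows of each level into *slots*, indexed in the same way at every level. Each slot hides its own bits, in one of two ways.

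**Construction I (bits in next states).** Choose $u\in(\alpha,1)$ such that

$$\big(u=Kb\ \text{ or }\ u\ge2Kb\big)\quad\text{and}\quad1-u\ge3Kb,\tag{5.1}$$

and let $q=g(u)$. A slot is a single row and hides $K$ bits. In each gate pair, one gate has probability $b$ and the other has $b+\zeta$, and a bit says which is lighter. The plus gate has probability $u-Kb$, and the minus gate has $1-u-K(b+\zeta)$.

A guess of the bits is implemented by playing this row. From each pair, the gate guessed to be lighter is sent to $y_i^+$ and the other to $y_i^-$.

**Construction II (bits in actions).** Take $K=1$ and $b=p$. Choose $0<q<p$, $u\in[1/2,1-2p]$ and an integer $j\ge1$ with $2j+1\le A$, such that either

$$j\,d(q,u)=A\rho,\qquad\text{or}\qquad j\,d(q,u)+d(q,u_0)=A\rho\ \text{ for some }u_0\in(p,u).\tag{5.2}$$

Only the plus and minus gates are used. Each leaf has $\lfloor A/(2j+1)\rfloor$ slots, each made of $j$ pairs of actions and one spare action. The actions of a pair reach the plus gate with probabilities $u$ and $u+\zeta$, and a bit says which is which. In the second alternative of (5.2), the spare action reaches the plus gate with probability $u_0$. Unused actions lead to the minus gate.

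A guess selects from each pair the action believed to have probability $u$. It plays these actions with weights proportional to $\xi(q,u)$, and the spare action, if used, with weight proportional to $\xi(q,u_0)$.

Both constructions lie in $\mathcal M(p)$. A *test policy* consists of a slot index and a guess at every level. It walks to that slot's leaf, implements the guess, and sends the plus and minus gates to $y_i^+$ and $y_i^-$. It takes action 1 with probability $1-q$ at $y_i^+$ and with probability $q$ at $y_i^-$. Under correct guesses, the worst-case walk on the roots is symmetric.

**Proposition 2.** Let $H\ge\log_2S$ and $n\ge1/p$. In either construction, for every algorithm using at most $nSA$ samples, there is a choice of bits for which, with probability at least $2/7$,

$$\mathcal E\gtrsim\min\Big\{\frac HM,\ \frac{H\Gamma}{\lambda\sqrt n}\Big\},\qquad\text{where }\ \Gamma=\frac{M\mu(q,u)K\sqrt b}{q(1-q)+M^2/H}.$$

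## 6 Conclusion and Future Work

For uniform evaluation, the bound (1.1) is optimal when the shared budget is large and $Sp\ge1-\alpha$. For small budgets it can be improved by a factor of order at least $H$, and the exact rate includes a regime with horizon exponent $8/3$.

Apart from logarithms and the size conditions of Theorem 2, two ranges remain open. The first is $1<k<2$ with $Sp<\alpha(1-\alpha)$, where we prove only the lower bound. The second is $c\rho_{\max}<\rho<\rho_{\max}$.

## References

- M. G. Azar, R. Munos and H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Z. Li, S. Wang and N. Si (2025). Near-optimal sample complexities of divergence-based S-rectangular distributionally robust reinforcement learning. arXiv:2505.12202.
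- C. Lu, Z. Chen and N. Si (2026). Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727.
- C. A. O'Cinneide (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*.
- L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist and Y. Chi (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, revised 2025.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Y. Wang, Z. Deng, N. D. Bastian and S. Zou (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
- W. Wiesemann, D. Kuhn and B. Rustem (2013). Robust Markov decision processes. *Mathematics of Operations Research*.
- W. Yang, L. Zhang and Z. Zhang (2022). Toward theoretical understandings of robust Markov decision processes: sample complexity and asymptotics. *Annals of Statistics*.
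- M. Yin and Y.-X. Wang (2021). Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. arXiv:2105.06029.
- Z. Zhang, X. Ji and S. S. Du (2022). Horizon-free reinforcement learning in polynomial time: the power of stationary policies. arXiv:2203.12922.

# Supplementary Materials

## A Properties of the Divergence Balls

**Lemma 3.** Let $D(Q\|P)\le A\rho$.

(a) $\sum(Q-P)^2/\max\{P,Q\}\le8\alpha$. If $k\ge2$, then $\sum(Q-P)^2/P\le\alpha/(1-\alpha)$.

(b) If the nonzero entries of $P$ are at least $p$, then $Q\ge\kappa P$.

(c) For $\alpha<u<1$, we have $d(g(u),u)=A\rho$ and $(\sqrt u-\sqrt\alpha)^2\le g(u)\le(u-\alpha)/(1-\alpha)$.

*Proof.* Let $L=Q/P$. The power mean $(\mathbb E_QL^r)^{1/r}$, read as $\exp\mathbb E_Q\log L$ at $r=0$, is nondecreasing in $r$. The hypothesis says that its value at $r=k-1$ is at most $1/(1-\alpha)$. Taking $r=1$ gives the second claim of (a). Taking $r=-1/2$ gives

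$$\sum\sqrt{PQ}\ge\sqrt{1-\alpha}.\tag{A.1}$$

Hence $\sum(\sqrt P-\sqrt Q)^2\le2\alpha$, which implies the first claim of (a).

By joint convexity, $g$ is convex, with $g(0)=g(\alpha)=0$ and $g(1)=1$. This gives the upper bound in (c). It also shows that $g(u)/u$ is nondecreasing, so (b) follows by data processing.

The equality in (c) holds by continuity, since $d(0,u)>A\rho$. For the lower bound, write $u=\sin^2a_1$, $g(u)=\sin^2a_2$ and $\alpha=\sin^2a_3$, with angles in $[0,\pi/2]$. By (A.1), $a_1-a_2\le a_3$. Thus $\sin a_2\ge\sin(a_1-a_3)\ge\sin a_1-\sin a_3$. ∎

**Lemma 4.** Let $0<q<u<1$, $\xi=\xi(q,u)$ and $\mu=\mu(q,u)$. For all $q',u'\in[0,1]$,

$$d(q',u')\ge d(q,u)+\xi\,\big[\mu(u'-u)-(q'-q)\big].\tag{A.2}$$

Moreover, $t_1/\log(et_1/t_0)\le\mu\le t_1$.

*Proof.* Differentiating $d=uf(t_0)+(1-u)f(t_1)$ gives $\partial_qd=-\xi$ and $\partial_ud=\xi\mu$. So (A.2) is the tangent inequality of a convex function.

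The number $\mu$ is the mean of the density proportional to $t^{k-2}$ on $[t_0,t_1]$. It is at most $t_1$ and is nondecreasing in $k$. At $k=1$ it equals $t_1(1-e^{-x})/x$ with $x=\log(t_1/t_0)$, and this is at least $t_1/(1+x)$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

Write $V=V(s)$ and $V'=V(s')$. Let $\varphi$ be convex on $[0,H]$, with a choice of subgradients satisfying $|\varphi'|\le1$. Telescoping gives

$$\mathsf E[\varphi(V')-\varphi(V)]=(1-\gamma)\sum_t\gamma^t\,\mathbb E\varphi(V(S_{t+1}))-\varphi(V(S_0))\le H.$$

By the Bellman equation, the conditional mean of $V'-V$ given $s$ lies in $[-1,1]$. Since $\omega$ has total mass $H$,

$$\mathsf E\big[\varphi(V')-\varphi(V)-\varphi'(V)(V'-V)\big]\le2H.$$

The integrand is nonnegative, so terms may be dropped. We make three choices of $\varphi$.

- Take $\varphi(x)=|x-V(s_1)|$, with subgradient $0$ at the kink, and keep the terms with $s=s_1$. Summing over $s_1$ gives $\mathsf E|V'-V|\le2SH$.
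- Take $\varphi(x)=x^2/(2H)$. This gives $\mathsf E(V'-V)^2\le4H^2$.
- Let $\varphi'$ rise linearly from $0$ to $1$ on the interval of length $3h$ centered on $I$, and be constant on either side. This gives $\mathsf E[(V'-V)^2\mathbf 1\{V\in I,|V'-V|\le h\}]\le12Hh$.

Now use $\Delta^2\le2+2(V'-V)^2$, noting that $\{\Delta\le h\}$ is empty if $h<1$. ∎

### B.2 Proof of Lemma 2

If $z=0$, take $Q'=P'$. Otherwise let $a_\pm=\sum\beta z_\pm$ and $a=\min\{a_+,a_-\}$. Define

$$z'=\frac a{a_+}\beta z_+-\frac a{a_-}\beta z_-,$$

with $z'=0$ if $a=0$. Then $\sum z'=0$ and $z'=\beta'z$ for some $0\le\beta'\le\beta$. Hence $Q'=\beta'Q+(P'-\beta'P)$ is a probability vector with $Q'\ll P'$ and $Q'\ge\beta'Q$.

Where $P$ and $P'$ are positive, convexity and $f(1)=0$ give

$$P'f\Big(1+\frac{\beta'P}{P'}\cdot\frac zP\Big)\le\beta'Pf\Big(1+\frac zP\Big)\le Pf(Q/P).$$

The other entries contribute nothing to $D(Q'\|P')$. Next,

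$$\|z'-z\|_1=\|z\|_1-2a=2\max_\pm\sum(1-\beta)z_\pm.$$

Finally, if $\beta\ge1-\delta$, then $a/a_\pm\ge1-\delta$, so we may take $\beta'\ge1-2\delta$. ∎

### B.3 A Variant for the KL Divergence

**Lemma 5.** Let $k=1$ and $D(Q\|P)\le A\rho$. Suppose $|P'-P|\le\sigma\sqrt P\le\delta P$ entrywise, with $\delta\le1/100$. Then there are a set $E$ with $Q(E)\le32\alpha$ and a probability vector $Q'\ge Q/2$ such that $D(Q'\|P')\le D(Q\|P)$ and

$$|Q'-Q|\le|P'-P|+C\delta(\mathbf 1_E+\alpha)Q+F,\qquad\|F\|_1\lesssim\sigma\sqrt{\frac{S\alpha}{1-\alpha}}.$$

*Proof.* Let $D_0=D(Q\|P)$ and $E=\{\log(Q/P)\ge A\rho+2\}$. On $E$ we have $Q\ge2P$, so $Q(E)\le32\alpha$ by Lemma 3(a). Put $x=2\delta Q(E)$ and $Q^\circ=Q(1-2\delta\mathbf 1_E)/(1-x)$. Then

$$D(Q^\circ\|P)\le\frac{D_0-x(D_0+2)}{1-x}-\log(1-x)\le D_0-x,$$

and $|Q^\circ-Q|\le4\delta(\mathbf 1_E+Q(E))Q$.

Apply the construction of Appendix B.2 to $z^\circ=Q^\circ-P$, but with $\beta=1$ on $E$. Off $E$, no entry's divergence increases. On $E$, we have $(1-2\delta)z^\circ\le z'\le z^\circ$ and $0<z^\circ\le Q$.

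For $z\ge0$, the function $Pf(1+z/P)$ increases in $z$. Its derivative in $P$ is $\log(1+z/P)-z/P\in[-z/P,0]$. So the entries in $E$ add at most $Q(E)\log\frac1{1-\delta}\le x$ to the divergence. Hence $D(Q'\|P')\le D_0$. Also $Q'\ge(1-2\delta)Q^\circ\ge Q/2$.

Take $F=|z'-z^\circ|$. By Cauchy–Schwarz,

$$\|F\|_1\le2\sigma\sqrt S\,\Big(\sum_{E^c}(z^\circ)^2/P\Big)^{1/2}.$$

Off $E$, we have $\max\{P,Q\}\le e^2P/(1-\alpha)$ and $|z^\circ|\le|Q-P|+2\alpha Q$. By Lemma 3(a), the last sum is $O(\alpha/(1-\alpha))$. ∎

### B.4 Proof of Theorem 1

**Step 1: Concentration.** For an empirical frequency $\hat x$ with mean $x$, Chernoff's bound gives $n\,\mathrm{KL}(\hat x\|x)\le\ell$ with probability at least $1-2e^{-\ell}$. KL dominates the squared Hellinger distance. So, with probability at least $1-\eta$, all entries satisfy

$$\Big|\sqrt{\overline P_n}-\sqrt{\overline P}\Big|\le\sqrt{\ell/n}.\tag{B.1}$$

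Let $(P,P')$ be either ordering of $(\overline P,\overline P_n)$. Put $\sigma=3\sqrt{\ell/n}$ and $\delta=2\sigma/\sqrt p$. Since $n\ge C\ell/p$, the two kernels have the same support, and their nonzero entries are at least $p/4$. Moreover $|P'-P|\le\sigma\sqrt P\le\delta P$ and $\delta\le1/100$.

**Step 2: Interpolation.** Fix $\pi$ and $s_0$, and let $Q\in\mathcal P(P)$ attain $V^\pi_{\mathcal P(P)}(s_0)$. Apply Lemma 2 to each row, or Lemma 5 in the KL case of Step 5. This gives $Q'\in\mathcal P(P')$. It suffices to prove

$$V^\pi_{Q'}(s_0)-V_Q^\pi(s_0)\lesssim\sigma H\sqrt\Lambda.$$

Let $Q_t=(1-t)Q+tQ'$, so that $Q_t\ge Q/2$. Fix $t\in[0,1]$, and let $V,\omega,\Delta$ be as in Lemma 1 for $Q_t$. Write

$$\langle F\rangle=\sum_{s,a,s'}\omega(s,a)F_{s,a}(s')\Delta(s,s').$$

Differentiating the Bellman equation gives

$$\frac d{dt}V^\pi_{Q_t}(s_0)=\sum_{s,a,s'}\omega(s,a)(Q'-Q)_{s,a}(s')\big[R(s,a,s')+\gamma V(s')\big]\le\langle|Q'-Q|\rangle.\tag{B.2}$$

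For the inequality, we subtracted $\gamma V(s)$ inside the bracket, using that each row of $Q'-Q$ sums to zero.

Let $z=Q-P$, and let $U=\{Q<P/2\}$ be the set of suppressed entries. By Lemma 3(a), each row satisfies

$$P(U)\le32\alpha,\qquad\sum_{U^c}z^2/Q\le16\alpha.\tag{B.3}$$

Off $U$, we also have $P\le4Q_t$ and $|z|\le Q$. Finally, $\langle F\rangle\le2H^2m$ whenever the row sums of $F\ge0$ are at most $m$.

**Step 3: The nominal term.** We claim that

$$\langle\sqrt P\,\mathbf 1_{U^c}\rangle\lesssim H\sqrt{\Lambda_0}.\tag{B.4}$$

Off $U$, we have $\sqrt P\le8Q_t/\sqrt p$. Lemma 1 and Cauchy–Schwarz therefore bound the left side by $C\min\{SH,H^{3/2}\}/\sqrt p$. Cauchy–Schwarz over all triples also bounds it by $(SH)^{1/2}(40H^2)^{1/2}$. These estimates give three of the entries of $\Lambda_0$.

For the remaining entry, fix $h>0$. Terms with $\Delta>h$ satisfy $\Delta\le\Delta^2/h$, so they contribute at most $80H^2/(h\sqrt p)$.

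To treat the other terms, partition the line into consecutive intervals $I_j$ of length $h$. Let $H_j$ be the $\omega$-mass of the states with value in $I_j$. Let $m_j$ count the states with value in $I_{j-1}\cup I_j\cup I_{j+1}$. Then $\sum H_j=H$ and $\sum m_j=3S$. By Cauchy–Schwarz and the third bound of Lemma 1, the terms with $\Delta\le h$ contribute at most

$$\sum_j\sqrt{H_jm_j}\,\sqrt{104Hh}\lesssim H\sqrt{Sh}.$$

With $h=(H^2/(Sp))^{1/3}$, both contributions are $O(H(S^2H^2/p)^{1/6})$. This proves (B.4).

**Step 4: The case $\Lambda_1=\min\{T_1,T_2,T_3\}$.** Lemma 2 gives

$$|Q'-Q|\le\sigma\sqrt P\,\mathbf 1_{U^c}+3\delta P\mathbf 1_U+2\delta|z|\mathbf 1_{U^c}.$$

The first term is covered by (B.4).

Consider the second term. If $\Lambda_1=T_3$, use $\langle P\mathbf 1_U\rangle\le64\alpha H^2$. Otherwise $p\Lambda_1\ge\kappa^{-2}$: this is clear for $T_1$, and $T_2\le T_3$ implies $H\alpha\ge1/\kappa$. We may then assume $\delta\le\kappa/8$, since otherwise $\sigma H\sqrt{\Lambda_1}\ge H/16$ and the theorem is trivial.

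One of $Q,Q'$ lies in $\mathcal P(\overline P)$, so it is at least $\kappa(1-\delta)P$ by Lemma 3(b). On $U$ the two differ by at most $3\delta P$, so $Q_t\ge\kappa P/2$ there. Lemma 1, (B.3) and Cauchy–Schwarz give

$$\langle P\mathbf 1_U\rangle\lesssim\min\big\{SH/\kappa,\ H^{3/2}\sqrt{\alpha/\kappa}\big\}.$$

In every case, $\delta\langle P\mathbf 1_U\rangle\lesssim\sigma H\sqrt{\Lambda_1}$.

For the third term, the same tools give

$$\delta\langle|z|\mathbf 1_{U^c}\rangle\lesssim\sigma H\sqrt{T_0},\qquad T_0=\min\{S^2,H\alpha\}/p.$$

We have $T_0\le\min\{T_1,T_2\}$, and $T_0\le T_3$ if $H\alpha\ge1$. It remains to consider $\Lambda_1=T_3$ with $H\alpha<1$. Then $\alpha<1/2$, and (3.2) gives $\alpha\le2Sp$. Thus $T_0\le\min\{1/p,2SH\}\le2\Lambda_0$.

**Step 5: The case $T_4<\min\{T_1,T_2,T_3\}$.** By (3.2) and the hypothesis, $k=1$ or $k\ge2$. On $U$, the row sums of $|P'-P|$ are at most $\sigma\sqrt{32S\alpha}$. Together with (B.4), this gives

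$$\langle|P'-P|\rangle\lesssim\sigma H\sqrt{\Lambda_0+T_4}.$$

If $k\ge2$, Lemmas 2 and 3(a) give $\|z'-z\|_1\le2\sigma\sqrt{S\alpha/(1-\alpha)}$ in each row. This contributes $O(\sigma H\sqrt{T_4})$.

If $k=1$, the term $F$ of Lemma 5 contributes the same amount. The vector $(\mathbf 1_E+\alpha)Q$ is at most $4Q_t$ and has row sums at most $33\alpha$. Lemma 1 and Cauchy–Schwarz give

$$\delta\langle(\mathbf 1_E+\alpha)Q\rangle\lesssim\delta\min\{SH,\sqrt\alpha H^{3/2},\alpha H^2\}\lesssim\sigma H\sqrt{\Lambda_2}.$$

Integrating (B.2) completes the proof, because the event (B.1) does not depend on $\pi$ or $s_0$. ∎

### B.5 Proof of Proposition 1

On the event (B.1), either ordering satisfies $\|P'-P\|_1\le2\sqrt{S\ell/n}$ in each row, and $1-\beta\le2\sqrt{\ell/(nP)}$. Lemmas 2 and 3(a) give

$$\|Q'-Q\|_1\le6\sqrt{S\ell/(n(1-\alpha))}.$$

Now use (B.2) and $\Delta\le2H$. ∎

## C Proofs of the Lower Bounds

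### C.1 Proof of Proposition 2

**Step 1: Wrong guesses raise the upward probability.** Fix a test policy. Let $e_i$ be its fraction of wrong bits at level $i$. Let $q_i$ be the smallest probability of reaching $y_i^+$ from the chosen leaf that the adversary can produce. We claim that

$$q_i\ge q+\tfrac12\mu K\zeta e_i,\qquad\text{and }q_i=q\text{ if }e_i=0.\tag{C.1}$$

In Construction I, the gates sent to $y_i^+$ have nominal mass $u+K\zeta e_i$. Data processing gives $q_i=g(u+K\zeta e_i)$, attained by rescaling the row on this set and on its complement. Now apply (A.2).

In Construction II, sum (A.2) over the actions played and use (5.2). Any feasible plus-gate probabilities $q_a'$ satisfy

$$\sum_a\xi_a(q_a'-q)\ge\xi(q,u)\,\mu\zeta je_i,$$

where $\xi_a$ are the unnormalized policy weights. Since $\xi(q,u_0)\le\xi(q,u)$, these weights sum to at most $2j\xi(q,u)$. This proves the inequality in (C.1). If $e_i=0$, the choice $q_a'=q$ is feasible.

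**Step 2: Effect on the robust value.** Let $W_i$ be the robust value at $x_i$, and put $h_i=Hi/M$. Applying (3.1) along one passage gives

$$W_i=(1-\gamma^\tau)h_i+\gamma^\tau\Big[W_i+q(1-q)(W_{i+1}-2W_i+W_{i-1})+\min_{q'}(q'-q)G_i\Big].\tag{C.2}$$

Here $G_i=(1-q)(W_{i+1}-W_i)+q(W_i-W_{i-1})$, and $q'$ ranges over the feasible probabilities of reaching $y_i^+$. With $W_0=0$ and $W_M=H$, this is the fixed-point equation of a contraction. If all guesses are correct, its solution is $W=h$.

For general guesses, let $X=W-h$ and suppose $\|X\|_\infty\le H/(4M)$. Then $G_i\ge H/(2M)$, so the minimum is attained at $q_i$. Equation (C.2) becomes

$$(\gamma^{-\tau}-1)X_i+q(1-q)(2X_i-X_{i+1}-X_{i-1})=(q_i-q)G_i.$$

Let $\phi_i=i(M-i)/Z$, where $Z=(M^3-M)/6\ge M^3/8$. These weights sum to one and satisfy $\phi_i\le2/M$ and $2\phi_i-\phi_{i+1}-\phi_{i-1}=2/Z$. Since $\tau\le H$, we also have $\gamma^{-\tau}-1\le e^{2\tau/H}-1\le7\tau/H$. Multiplying by $\phi_i$, summing by parts and using (C.1) gives

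$$\Big(\frac{7\tau}H+\frac{16q(1-q)}{M^2}\Big)\|X\|_\infty\ge\frac{H\mu K\zeta}{4M}\sum_i\phi_ie_i.$$

Since $\tau\le2\lambda$, every test policy with $\sum_i\phi_ie_i\ge1/8$ therefore satisfies

$$\|W-h\|_\infty\gtrsim\min\Big\{\frac HM,\ \frac{H\Gamma}{\lambda\sqrt n}\Big\}.\tag{C.3}$$

**Step 3: Decoding.** For each slot index, select the guesses whose estimated root values are closest to $h$ in sup norm. The correct guesses have true value $h$. Hence each selected policy satisfies $\|W-h\|_\infty\le2\mathcal E$. Together, the selected guesses estimate all the hidden bits.

**Step 4: Assouad's argument** (see Tsybakov, 2009). Draw the bits independently and uniformly. Each bit affects one *cell*, which is a row in Construction I and a pair of rows in Construction II. Each level has at least $JA/6\ge SA/(48M)$ disjoint cells.

Flipping a bit changes each affected row by KL divergence at most $2\zeta^2/b$. In Construction I the divergence equals $\zeta\log(1+\zeta/b)$. In Construction II it is at most the $\chi^2$-divergence, which is at most $\zeta^2/(p(1-p))$.

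Pick a level with probabilities $\phi_i$, and then a slot and a bit uniformly. Any given cell is picked with probability at most $96/(SA)$. On every instance, the expected number of samples from the picked cell is therefore at most $96n$.

The chain rule for KL remains valid under adaptive sampling. It bounds the average divergence between the transcript laws before and after the flip by $192n\zeta^2/b\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. The picked bit is thus decoded wrongly with probability at least $3/8$.

Consequently, the average of $\sum_i\phi_ie_i$ over slots lies in $[0,1]$ and has expectation at least $3/8$. It is at least $1/8$ with probability at least $2/7$, and the same is true for some fixed choice of bits. On that event, some selected policy satisfies (C.3). Step 3 completes the proof. ∎

### C.2 Proof of Theorem 2

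By Proposition 2, it suffices to find, for each $i\in\{0,1,2\}$, parameters with $M\le2\sqrt H$ and $\Gamma\gtrsim\lambda^{-2}\sqrt{\Lambda_i}$. We take $p$ small enough that $p\le1/40$ and $d(0,p)\le1/2$.

Every use of Construction I below has $u-\alpha\ge p^2/H$ and $1-u\ge p$. Lemma 3(c) then gives $q\ge p^4/(4H^2)$. Construction II will have $q=p/H$. In both cases, Lemma 4 yields

$$\mu\gtrsim\frac{1-q}{\lambda(1-u)}\ge\frac1\lambda.\tag{C.4}$$

For $x\in(0,1]$, define $M(x)=\max\{2,\lfloor\min\{S/10,\sqrt{Hx}\}\rfloor\}$. Considering $Hx\le4$ and $Hx>4$ separately shows that

$$\frac{M(x)}{x+M(x)^2/H}\gtrsim\min\Big\{\frac Sx,\ \sqrt{\frac Hx},\ H\Big\}.\tag{C.5}$$

Cases 1–4 use Construction I.

**Case 1: The term $\Lambda_0$.** If $\alpha>1/2$, then $\kappa=0$ and $\Lambda_1\ge\Lambda_0/4$, so the cases for $\Lambda_1$ suffice. Assume $\alpha\le1/2$ and set

$$b=\max\{p,1/(SH)\},\qquad L=\min\{S,(SHb)^{1/3},\sqrt H\}.$$

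Then $L\ge1$ and $\Lambda_0\le L^2/b$. Choose

$$M=\max\{2,\lfloor L/40\rfloor\},\qquad K=\Big\lceil\frac{L^2}{40Hb}\Big\rceil,\qquad u=\alpha+2Kb.$$

We have $L/80\le M\le\min\{2L,S/20\}$. Hence $MK\le M+L^3/(20Hb)\le S/10$. Also $Kb\le1/20$, so (5.1) holds.

Lemma 3(c) gives $q\le4Kb$, and the choice of $K$ gives $M^2/H\le160Kb$. Therefore

$$\Gamma\gtrsim\frac M{\lambda\sqrt b}\gtrsim\frac{\sqrt{\Lambda_0}}\lambda.$$

**Case 2: The term $\Lambda_1$ when $\alpha<p$.** Take $K=1$, $u=b=p+p/H$ and $M=M(\kappa p)$. Condition (5.1) holds. Apply (A.2) with $(q',u')=(g(p),p)$. Since $\mu\le t_1\le2$, this gives $q\le\kappa p+1/H$. By (C.4) and (C.5),

$$\lambda^2\Gamma^2\gtrsim\min\Big\{\frac{S^2}{\kappa^2p},\ \frac H\kappa,\ H^2p\Big\}\ge\Lambda_1.$$

**Case 3: The term $\Lambda_1$ when $p\le\alpha\le1-8p$.** Take $M=2$ and $u=\alpha+(1-\alpha)p/H$. Then $q\le p/H$, so (C.4) gives $\mu\gtrsim1/(\lambda(1-\alpha))$.

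Let $w=u$ if $u\le1/4$, and $w=(1-u)/6$ otherwise. In both cases, $w\ge p$ and $w\ge\alpha(1-\alpha)/8$. Take $K=\lfloor\min\{S/20,w/p\}\rfloor$ and $b=w/K$. Then $b\ge p$, condition (5.1) holds, and

$$\lambda^2\Gamma^2\gtrsim\frac{H^2Kw}{(1-\alpha)^2}\gtrsim\min\{T_3,T_4\}=\Lambda_1.$$

**Case 4: The term $\Lambda_2$, with $k=1$.** If $Sp\ge\alpha(1-\alpha)$, then $\Lambda_2\le\Lambda_1$ by (3.2). Otherwise $1-\alpha>40p$, and we take $K=1$, $b=p$, $u=1-3p$ and $M=M(\alpha)$.

Since $\alpha\le A\rho=d(q,u)\le(1-q)\log(1/p)$, we have $1-q\ge\alpha/\lambda$. By (C.4) and (C.5),

$$\Gamma\gtrsim\frac1{\lambda\sqrt p}\cdot\frac{M(1-q)}{1-q+M^2/H}\ge\frac1{\lambda^2\sqrt p}\cdot\frac{M\alpha}{\alpha+M^2/H}\gtrsim\frac{\sqrt{\Lambda_2}}{\lambda^2}.$$

**Case 5: The term $\Lambda_1$ when $\alpha>1-8p$.** Use Construction II with $M=2$ and $q=p/H$. Let $d_0=d(q,1-8p)$, which is less than $A\rho$. Put $j=\lfloor A\rho/d_0\rfloor\ge1$ and $r=A\rho-jd_0\in[0,d_0)$.

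From the formula for $d$, the ratio $d_0/\rho_{\max}$ tends to $8^{1-k}$ as $p\to0$, uniformly over $q\le p$. For small $c$, the assumption $\rho\le c\rho_{\max}$ therefore gives $2j+1\le3j\le A$.

Since $\partial_ud\ge t_1-1$, we have $d(q,1-2p)-d_0\ge\frac34(1-p)-6p\ge1/2$. We can now satisfy (5.2).

- If $r\le1/2$, choose $u\in[1-8p,1-2p]$ with $d(q,u)=d_0+r/j$.
- If $r>1/2$, take $u=1-8p$ and choose $u_0\in(p,u)$ with $d(q,u_0)=r$. This is possible because $d(q,p)\le d(0,p)\le1/2$.

By (C.4), $\mu\gtrsim1/(\lambda p)$. Hence $\lambda^2\Gamma^2\gtrsim H^2/p\ge\Lambda_1$. ∎

### C.3 Proof of Corollary 1

Apply Theorem 1 with $\eta=1/4$ and $n=\lceil C\ell H^2\Lambda/\varepsilon^2\rceil$. Apply Theorem 2 with $n=c^2H^2\Lambda/(\lambda^6\varepsilon^2)$. The restriction on $\varepsilon$ gives both sample size conditions and ensures $H\sqrt{\Lambda/n}\le\sqrt H$. This proves the general formula.

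1. Here $\alpha\le p/4$, so $\kappa\ge1/4$ by Lemma 3(c). Thus $\Lambda_1+\Lambda_2\lesssim\min\{S^2/p,H\}\le\Lambda_0$. By Lemma 3(a) and (B.2), robust and nominal values differ by $O(H^2\sqrt\alpha)$, uniformly over policies and instances. Letting $\rho\downarrow0$ gives the classical case.
2. Here $\alpha\gtrsim1$, $\kappa=0$ and $T_3\le T_4$. Thus $\Lambda\asymp H^2/p$.
3. Here $\alpha/(1-\alpha)=2A\rho$, so $\Lambda\asymp H^2\min\{1/p,SA\rho\}$. Over all kernels, Proposition 1 gives the upper bound. The lower bound follows by taking $p=c/(SA\rho)$, for which $\rho\le c\rho_{\max}=c(1/p-1)/2$. ∎
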